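# Optimal sample complexity of invariant subspace identification for black-box switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy one-step trajectories are needed to find an orthonormal basis in which all modes of a switched linear system are within $\epsilon$ of block-triangular form, and to certify this fact. Berger, Jungers and Wang gave such a certificate for exact data, with an error of order at least $N^{-1/(n-1)}$ for $N$ samples in dimension $n$. For $Q\ge2$ hidden modes, Gaussian initial states, noise level $\sigma\ge6\epsilon$ and failure probability $\beta\le1/8$, we show that order $Q^2(n+\log(1/\beta))(\sigma/\epsilon)^4$ samples are necessary and sufficient. The noise law is unknown, and no bound on the size or separation of the modes is required. In contrast, identifying the modes can take a number of samples exponential in $Q$. We also give the sharp form of the original Lyapunov bound on the off-diagonal block, polynomial-time variants with rate $N^{-1/4}$, and applications to consensus and opinion dynamics.

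## I. Introduction

A recurring hope in data-driven control is that a property of a system is cheaper to learn than the system itself. Switched linear systems with unobserved modes are a natural test case. Scenario optimization yields stability certificates for them from exact data [2] and from noisy data [3], [4]. These certificates pass through the measure of a spherical cap, so their accuracy improves very slowly in high dimension.

This paper concerns invariant subspaces. Berger, Jungers and Wang [1] compute a degenerate quadratic Lyapunov function from $N$ exact observations and take its kernel as a candidate subspace. Their main result [1, Theorem 5] bounds the lower-left blocks of the modes by a quantity that decays no faster than $N^{-1/(n-1)}$. They leave this curse of dimensionality for further work.

For exact data, the difficulty can now be bypassed by identification: Cao, Qi and Wang [5, Theorem 1.2] recover noiseless mixtures of linear regressions exactly in polynomial time. With noise, their algorithm learns the law of the data rather than the parameters, and recovering the parameters can be exponentially expensive (Proposition 7 below). For scalar mixtures of *two* regressions, the rate $(n/N)^{1/4}$ at low signal-to-noise ratio is known up to logarithms [6]; see [7] for a related detection problem. We know of no earlier optimal guarantee for invariant subspaces under noise.

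We construct a certificate with error $O(\sigma(Q^2n/N)^{1/4})$ for any number of modes. It holds for all subspaces simultaneously, so it applies to the subspace computed in [1] and can also be minimized to find one. A matching lower bound holds for every subspace dimension.

Our approach uses a bounded statistic to which each mode contributes a nonnegative term. The closest precedent is an identity in [5, Section 2.2], which uses a Gaussian weight and Gaussian noise. Fourier methods for mixed regression appear in [8]. Here a band-limited weight handles unknown noise laws, and a search over its center and over a scale parameter removes all dependence on the size of the modes.

As applications, we recover the interactions of a hidden signed network from a number of noisy samples logarithmic in its size, and we certify stationary opinion vectors.

*Outline.* Section II states the problem, sharpens the bound of [1], and builds up to the main result in Subsection II-D. Section III contains the applications. Longer proofs are in the Appendix.

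*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The canonical basis is $e_1,\dots,e_n$. The letter $g$ denotes a standard Gaussian variable, and $C$ an absolute constant that may change between occurrences.

## II. Problem setting and main result

### A. Switched linear systems and invariant subspaces

Consider the system
$$\xi(t+1)=A_{q(t)}\xi(t),\qquad \xi(t)\in\mathbb R^n,\quad q(t)\in\mathcal Q,\tag{1}$$
with $\mathcal Q$ finite and $n\ge2$. Let $\mathcal U$ be a subspace of dimension $r\in\{1,\dots,n-1\}$ and put $m=n-r$. For an orthogonal matrix $U$ whose first $r$ columns span $\mathcal U$, write
$$U^\top A_qU=\begin{bmatrix}A_q^{(11)}&A_q^{(12)}\\A_q^{(21)}&A_q^{(22)}\end{bmatrix}.\tag{2}$$

*Definition 1:* For unit vectors $u,v$, let $\ell(u,v)=\max_q|v^\top A_qu|$. The *leakage* of $\mathcal U$ is
$$\ell(\mathcal U)=\max_{u\in\mathcal U,\ v\in\mathcal U^\perp}\ell(u,v)=\max_q\|A_q^{(21)}\|.$$

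The leakage is the size of the smallest perturbation of the modes that makes $\mathcal U$ invariant.

*Assumption 1:* The data are $N$ i.i.d. copies $(x_i,y_i)$ of $(x,y)$, where $y=A_qx+w$ and:

- $x\sim\mathcal N(0,I_n)$ is independent of the unobserved pair $(q,w)$;
- each mode has probability $p_q\ge1/Q$;
- $\mathbb E[(v^\top w)^2\mid q]\le\sigma^2$ for every unit vector $v$.

The integer $Q$ and the number $\sigma\ge0$ are known.

The noise may be biased, heavy-tailed and mode-dependent. The setting of [1] is the case $\sigma=0$, $p_q=1/Q$. There $x$ is uniform on the unit sphere, and multiplying $(x,y)$ by an independent $\chi_n$-distributed radius makes it Gaussian.

### B. Quadratic Lyapunov approach

We first determine what the method of [1] can deliver. In this subsection $\sigma=0$. For $\zeta\sim\mathcal N(0,I_k)$ independent of $g$, and $\eta\in(0,1)$, define $\vartheta_k(\eta)$ by
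$$\mathbb P\big(\|\zeta\|<\vartheta_k(\eta)\,|g|\big)=\eta,$$
and let $\vartheta_0=0$. For $k\ge1$, this quantity increases with $k$ and $\eta$, and has order $\eta^{1/k}$ as $\eta\to0$.

Given $\gamma>0$, the program of [1] returns a matrix $P=U\,\mathrm{diag}(0_r,\Lambda^2)\,U^\top$ of trace one, with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)\succ0$. By [1, Theorem 3], with confidence $1-\beta$,
$$\mathbb P\big(y^\top Py>\gamma^2x^\top Px\big)\le\bar\epsilon\tag{3}$$
for an explicit $\bar\epsilon$ depending on $n,N,\beta$. From this, [1, Theorem 5] concludes that
$$\|\Lambda A_q^{(21)}\|\le\gamma\epsilon_0,\qquad \|\Lambda A_q^{(22)}\Lambda^{-1}\|\le\gamma\sqrt{1+\epsilon_0^2},\qquad \epsilon_0=\vartheta_{n-1}(2Q\chi\bar\epsilon),$$
where $\chi\ge1$ measures the skewness of $P$.

**Theorem 1:** Let $P$ be as above and satisfy (3). Let $\kappa=\det\Lambda/\lambda_{\min}^m$, where $\lambda_{\min}=\min_j\lambda_j$. For every $q$,
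$$\|\Lambda A_q^{(21)}\|\le\frac{\gamma\,\vartheta_m(Q\bar\epsilon)}{\sqrt m},\qquad \|\Lambda A_q^{(22)}\Lambda^{-1}\|\le\gamma\sqrt{1+\vartheta_{m-1}(2Q\kappa\bar\epsilon)^2},$$
each bound holding when its argument of $\vartheta$ is less than one. The first bound is attained.

*Proof:* See Appendix A. ∎

The first bound is always smaller than that of [1], and it involves no skewness.

*Remark 1:* The factor $\kappa$ can exceed $\chi$. However, $\chi$ comes from [1, Lemma 11], whose constant is the $n$th root of the maximal Jacobian of $x\mapsto Ax/\|Ax\|$. Small caps show that the Jacobian itself is needed, as in [4, Proposition 9]. With this correction, $\chi$ becomes $\det\Lambda/\lambda_{\min}^n\ge\kappa$, and our second bound is also the smaller one.

The extremal system of Appendix A satisfies $N$ sampled Lyapunov constraints with probability $(1-\bar\epsilon)^N$. This exceeds $\beta$ for some $\bar\epsilon$ of order $1/N$. Hence the feasibility of a given pair $(P,\gamma)$ cannot in general certify a leakage of smaller order than $N^{-1/m}$, and a different statistic is needed.

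### C. Fourier approach and probabilistic guarantees

Assume $\sigma>0$. Fix unit vectors $u,v$, a vector $a\perp u$ and a number $t>0$, and set
$$z=v^\top y/\sigma-a^\top x.$$
If $\ell(u,v)=0$, then $z$ is independent of $u^\top x$. The next lemma measures their dependence in a way that allows no cancellation between modes.

**Lemma 2:** Let $b_q=v^\top A_qu/\sigma$, $c_q=A_q^\top v/\sigma-a$ and $\varphi_q(\tau)=\mathbb E[\cos(\tau v^\top w/\sigma)\mid q]$. For $|\tau|\le1$, we have $\varphi_q(\tau)\in[\frac12,1]$ and
$$\mathbb E\Big[\cos(\tau z)\big(\cos(\tau t\,u^\top x)-e^{-\tau^2t^2/2}\big)\Big]=\sum_qp_q\varphi_q(\tau)\,e^{-\tau^2(\|c_q\|^2+t^2)/2}\big(\cosh(\tau^2tb_q)-1\big).\tag{4}$$

*Proof:* See Appendix B. ∎

We average over $\tau$ using the Fejér kernel
$$f(s)=\Big(\frac{\sin(s/2)}{s/2}\Big)^2=\int_{-1}^1(1-|\tau|)\cos(\tau s)\,d\tau.$$
With $g$ independent of $(x,y)$, define
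$$M_1=\tfrac12\mathbb E\big[f(z-tu^\top x)+f(z+tu^\top x)\big],\qquad M_0=\mathbb Ef(z-tg),\qquad D=M_1-M_0.$$
Then $D$ is the integral of (4) against $(1-|\tau|)\,d\tau$ on $[-1,1]$. Put $h=1/(164Q)$.

**Lemma 3:** Let $\bar b=\ell(u,v)/\sigma$.

1. We have $D\ge0$ and $M_0\le4/t$.
2. If $\bar b>0$ and $t=\max\{\bar b,1\}$, then $D>h\min\{\bar b^2,1\}$ for some $a\perp u$.
3. For every $a\perp u$, we have $D\le\bar b^2/30$ if $t=1$, $D\le121\bar b^2/t^3$ if $t\ge2\bar b$, and $D\le4/(t-\bar b)$ if $t>\bar b$.

*Proof:* See Appendix B. ∎

Define $\hat M_0,\hat M_1$ by replacing the expectation over $(x,y)$ with the sample average, keeping the expectation over $g$. For $\beta\in(0,1)$, let
$$d=n+\log(1/\beta).$$

**Theorem 4:** There is an absolute constant $C_0$ with the following property. Let $N\ge d$, $\delta_1=C_0\sqrt{d/N}$ and $\delta_2=C_0\sqrt{d\log(eN/d)/N}$. With probability at least $1-\beta$, for all values of the parameters $\sigma,u,v,a,t$ and for $j\in\{0,1\}$,
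$$|\hat M_j-M_j|\le\delta_1,\qquad|\hat M_j^{1/2}-M_j^{1/2}|\le\delta_2.$$

*Proof:* See Appendix C. ∎

*Definition 2:* Let
$$D^+=\hat M_1-\hat M_0+\sum_{j=0}^1\min\{\delta_1,\ \delta_2(2\hat M_j^{1/2}+\delta_2)\}.$$
A number $b>0$ is *plausible* for $(u,v)$ if $D^+>h\min\{b^2,1\}$ for $t=\max\{b,1\}$ and some $a\perp u$. The *certificates* are
$$\hat\ell(u,v)=\sigma\sup\{b:\ b\text{ plausible}\},\qquad\hat\ell(\mathcal U)=\sup_{u\in\mathcal U,\ v\in\mathcal U^\perp}\hat\ell(u,v),$$
with $\sup\emptyset=0$. For $\sigma=0$, $\hat\ell(u,v)$ is the infimum of the values obtained with positive $\sigma$.

The certificates depend only on the data, $Q$, $\sigma$ and $\beta$.

### D. Main result

**Theorem 5 (Main result):** There are absolute constants $C_1,C_2$ with the following property. Consider System (1) under Assumption 1, with $N\ge C_1Qd\log(2Q)$. Let
$$\rho=\begin{cases}(Q^2d/N)^{1/4}&\text{if }N\ge C_1Q^2d,\\ Q^2d\log(2Q)/N&\text{otherwise.}\end{cases}$$
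With probability at least $1-\beta$, all of the following hold.

1. For all unit vectors $u,v$,
$$\ell(u,v)\le\hat\ell(u,v)\le\min\Big\{C_2\big(\sqrt Q\,\ell(u,v)+\sigma\rho\big),\ \ell(u,v)+C_2Q\sigma\Big\}.$$
2. For every subspace $\mathcal U$, even one computed from the same data, and every $q$, the decomposition (2) satisfies
$$\|A_q^{(21)}\|\le\hat\ell(\mathcal U)\le C_2\big(\sqrt Q\,\ell(\mathcal U)+\sigma\rho\big).$$
3. Suppose the system has an invariant subspace of dimension $r$. If $\hat{\mathcal U}$ minimizes $\hat\ell$ over the $r$-dimensional subspaces up to an error $\sigma\rho$, then
$$\ell(\hat{\mathcal U})\le\hat\ell(\hat{\mathcal U})\le(C_2+1)\sigma\rho.$$

*Proof:* Item 2 follows from item 1 by taking suprema, and item 3 follows from item 2. We prove item 1 on the event of Theorem 4, first for $\sigma>0$.

The function $s\mapsto\log(es)/s$ decreases on $[1,\infty)$. We can therefore choose $C_1$ so that the hypothesis on $N$ gives $N\ge d$ and $64\delta_2^2\le h$, and so that $N\ge C_1Q^2d$ gives $8\delta_1\le h$.

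The $j$th minimum in Definition 2 bounds $|\hat M_j-M_j|$. Thus $D^+-D$ lies between zero and twice the sum of the two minima. We also have $\hat M_0^{1/2}\le M_0^{1/2}+\delta_2$ and $\hat M_1^{1/2}\le M_0^{1/2}+D^{1/2}+\delta_2$. Hence
$$0\le D^+-D\le\min\{4\delta_1,\ 8\delta_2M_0^{1/2}+4\delta_2D^{1/2}+12\delta_2^2\}.$$
Using $4\delta_2D^{1/2}\le D+4\delta_2^2$, $M_0\le4/t$ and $16\delta_2^2\le h/4$, we get
$$D\le D^+\le2D+\min\{4\delta_1,\ 16\delta_2/\sqrt t+h/4\}.\tag{5}$$

By (5) and Lemma 3.2, $\bar b=\ell(u,v)/\sigma$ is plausible whenever it is positive. This proves $\ell\le\hat\ell$.

For the upper bounds, let $b$ be plausible, and evaluate $D$ at the corresponding $a$ and $t$. We must show that $b\le C(\sqrt Q\,\bar b+\rho)$ and $b\le\bar b+CQ$.

*Case 1: $b\le1$.* The second inequality is clear. By (5) and Lemma 3.3, $hb^2<\bar b^2/15+4\delta_1$. So $b\le4\sqrt Q\,\bar b+C(Q^2d/N)^{1/4}$, and the last term is at most $C\rho$ in both ranges of $N$.

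*Case 2: $b>1$ and $D>h/4$.* Here $t=b$. Lemma 3.3 gives $b\le\bar b+16/h$. It also shows that either $b<2\bar b$ or $b^2\le b^3\le484\,\bar b^2/h$.

*Case 3: $b>1$ and $D\le h/4$.* Since $D^+>h$, the minimum in (5) exceeds $h/2$. Its first entry gives $8\delta_1>h$, so $N<C_1Q^2d$. Its second entry gives $b<(64\delta_2/h)^2$. This is at most $64/h$. It is also at most $C\rho$, because now $\log(eN/d)\le C\log(2Q)$.

Finally, if $\sigma=0$, then Assumption 1 holds with every positive noise bound, and the event of Theorem 4 covers all of them. Letting the bound tend to zero gives $\hat\ell=\ell$. ∎

For exact data, Theorem 5 returns the exact maxima over $q$ of both norms bounded in [1], since these are weighted suprema of $\ell(u,v)$. Identification achieves this too. The new content is the case $\sigma>0$: for $\epsilon\le\sigma$, leakage $\epsilon$ is achieved and certified with $CQ^2d(\sigma/\epsilon)^4$ samples. The next theorem shows that this is optimal in all parameters.

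**Theorem 6:** Let $Q\ge2$, $1\le r<n$, $\beta\le1/8$ and $0<\epsilon\le\sigma/6$. Suppose a procedure performs one of the following tasks for all systems and noise laws satisfying Assumption 1.

- *Finding.* If there is an invariant subspace of dimension $r$, it returns an $r$-dimensional subspace of leakage at most $\epsilon$, with probability at least $1-\beta$.
- *Certifying.* For a given $r$-dimensional $\mathcal U$, it returns a number that is at least $\ell(\mathcal U)$ and, if $\mathcal U$ is invariant, at most $\epsilon$, with probability at least $1-\beta$.

Then
$$N\ge\frac{Q^2d}{25920}\Big(\frac\sigma\epsilon\Big)^4.$$
The bound already holds for Gaussian noise and, when $r\le n/2$, for noise known to be $\mathcal N(0,\sigma^2I)$.

*Proof:* See Appendix D. ∎

Identifying the modes first cannot achieve this rate. The following is an instance of the standard moment-matching obstruction for mixtures; see, e.g., [9].

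**Proposition 7:** Let $Q\ge2$ and $0<\epsilon\le\sigma/(3Q)$, with noise $\mathcal N(0,\sigma^2I)$. Estimating the set $\{A_q\}$ within Hausdorff distance $\epsilon$ with probability $3/4$ requires $N\ge\frac13(\sigma/(2Q\epsilon))^Q$ in the worst case.

*Proof:* See Appendix E. ∎

For $\epsilon=\sigma/(3Q)$, identification thus needs at least $\frac13(3/2)^Q$ samples, whereas Theorem 5 needs $O(Q^6d)$.

Theorem 5 has the following limitations.

- Evaluating and minimizing $\hat\ell$ are nonconvex problems, and we claim no polynomial running time for them.
- With noise, Gaussian initial states are an actual assumption, since rescaling spherical data would make the noise depend on $x$.
- Theorem 6 does not address the range $N<C_1Q^2d$ or the factor $\sqrt Q$. The constants are not optimized.

### E. Polynomial-time variants

Given a bound on the modes, the rate $N^{-1/4}$ is attainable in polynomial time, at the price of polynomial factors in $n$. Part 2 below replaces the sampled constraints of [1] with a single averaged one. Estimating second-moment operators from data is a known technique; see, e.g., [10].

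**Proposition 8:** Let Assumption 1 hold, and let $L>0$ be a known upper bound on $\sigma$ and on all $\|A_q\|$.

1. *Certifying.* Let $U=[u_1,\dots,u_r,v_1,\dots,v_m]$ be independent of the data. Put $\delta=Cm\sqrt{r\log(2/\beta)/N}$ and
$$T=\frac1N\sum_{i=1}^N\Big(\sum_{j=1}^m\cos\frac{v_j^\top y_i}L\Big)\Big(\sum_{k=1}^r\big(\cos(u_k^\top x_i)-e^{-1/2}\big)\Big).$$
With probability at least $1-\beta$, we have $\ell(\mathcal U)^2\le11QL^2(T+\delta)$, and also $T\le\delta$ if $\mathcal U$ is invariant.

2. *Finding.* Assume also that $\mathbb E[(v^\top w)^4\mid q]\le L^4$ for unit $v$, and that $N\ge C\log(2n/\beta)$. Suppose an unknown invariant subspace $\mathcal U$ of dimension $r$ satisfies, for a given $\gamma$ and some $\Delta>0$,
$$\sum_qp_qA_q^{(22)\top}A_q^{(22)}\preceq\gamma^2I,\qquad\sum_qp_qA_q^{(11)}A_q^{(11)\top}\succeq(\gamma^2+\Delta)I.$$
Let $\hat\Phi$ be the coefficientwise median-of-means estimate of the linear map $\Phi(P)=\frac12\mathbb E[(y^\top Py)(xx^\top-I)]$. Put $\delta=Cn^3L^2\sqrt{\log(2n/\beta)/N}$, and let $\hat P$ solve
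$$\max\ \operatorname{trace}P\quad\text{s.t.}\quad0\preceq P\preceq I,\quad\hat\Phi(P)\preceq\gamma^2P+\delta I.$$
With probability at least $1-\beta$, the eigenvectors of the $r$ smallest eigenvalues of $\hat P$ span a subspace of leakage at most $8L\sqrt{r\delta/\Delta}$.

*Proof:* See Appendix F. ∎

## III. Application to consensus and opinion dynamics

We revisit the two problems of [1, Section III], now with noisy observations.

### A. Consensus over a switching hidden network

In each mode, every node averages its own value with those of at most $k_0$ neighbors, some of which may enter with a negative sign. Each row of $A_q$ then has norm at most one, and each nonzero entry has modulus at least $1/(1+k_0)$. The goal is to find the groups of nodes that never interact. The mean matrix $\sum_qp_qA_q$ may not reveal them, since interactions of opposite signs can cancel.

Let $L=\max\{1,\sigma\}$ and $\mu=1/(11QL^2(1+k_0)^2)$. For nodes $j\ne k$, compute
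$$T_{jk}=\frac1N\sum_{i=1}^N\cos(e_j^\top y_i/L)\big(\cos(e_k^\top x_i)-e^{-1/2}\big).$$
By (4), $\mathbb ET_{jk}=0$ if $k$ influences $j$ in no mode. Otherwise $\mathbb ET_{jk}\ge\mu$, by (8) in Appendix F. The summands lie in $[-2,2]$, so Hoeffding's inequality gives
$$\mathbb P\big(|T_{jk}-\mathbb ET_{jk}|\ge\mu/2\big)\le2e^{-N\mu^2/32}.$$

Hence, if $N\ge32\mu^{-2}\log(2n^2/\beta)$, thresholding at $\mu/2$ recovers the union of the networks exactly, with probability at least $1-\beta$. Its weakly connected components are the desired groups. For bounded $Q$, $k_0$ and $\sigma$, the sample size is logarithmic in $n$.

### B. Opinion dynamics with antagonistic interactions

A unit vector $u$ is a stationary opinion if $A_qu=u$ for all $q$. The analysis in [1] locates such a vector conditionally on its existence.

Apply Theorem 5 to the pairs $(x_i,y_i-x_i)$, which are generated by the modes $A_q-I$, and let $R(u)=\sup_v\hat\ell(u,v)$. With probability at least $1-\beta$,
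$$\max_q\|A_qu-u\|\le R(u)\quad\text{for all unit }u,$$
and $R(u)\le C_2\sigma\rho$ for every stationary $u$. Minimizing $R$ up to an error $\sigma\rho$ therefore has one of two outcomes. Either it produces a vector certified to be stationary up to $(C_2+1)\sigma\rho$, or it shows that no stationary opinion exists.

## IV. Conclusions

Under noise of level $\sigma\ge6\epsilon$, finding or certifying a block-triangularization with error $\epsilon$ takes order $Q^2(n+\log(1/\beta))(\sigma/\epsilon)^4$ samples. The exponential dependence on the dimension in [1] comes from the use of sampled Lyapunov constraints, and the exponential dependence on the number of modes comes from identification. The subspace problem has neither.

Two questions remain open: the best dependence on $n$ achievable in polynomial time, and whether the gap $\Delta$ in Proposition 8 can be removed.

## APPENDIX

### A. Proof of Theorem 1

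Fix $q$ and write $U^\top x=(x',\zeta)\in\mathbb R^r\times\mathbb R^m$. By (3), the event
$$V=\{\|\Lambda A_q^{(21)}x'+\Lambda A_q^{(22)}\zeta\|>\gamma\|\Lambda\zeta\|\}$$
has probability at most $Q\bar\epsilon$.

*Step 1:* Suppose $b=\|\Lambda A_q^{(21)}\|>0$. Projecting on a top left singular vector shows that $V$ contains an event $\{|bg+c^\top\zeta|>\gamma\|\Lambda\zeta\|\}$, with $g$ independent of $\zeta$. Among intervals of a given length, the centered one has the largest Gaussian measure. Conditioning on $\zeta$ therefore gives
$$Q\bar\epsilon\ge\mathbb E\,G\Big(\frac{\gamma^2}{b^2}\sum_j\lambda_j^2\zeta_j^2\Big),\qquad G(s)=\mathbb P(g^2>s).$$

The function $G$ is convex, since the density of $g^2$ decreases. The expectation is unchanged by permutations of the $\lambda_j$, and $\sum_j\lambda_j^2=1$. Averaging over permutations and applying Jensen's inequality yields
$$Q\bar\epsilon\ge\mathbb P\big(\|\zeta\|<\sqrt m\,b|g|/\gamma\big),$$
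which is the first bound. Equality holds throughout when $\Lambda=I/\sqrt m$, $p_1=1/Q$, and the only nonzero block of the system is a rank-one $A_1^{(21)}$ of the appropriate norm.

*Step 2:* Suppose $s=\|\Lambda A_q^{(22)}\Lambda^{-1}\|>\gamma$, with top right singular vector $e$, and let $\omega=\Lambda\zeta/\|\Lambda\zeta\|$. If $s|e^\top\omega|>\gamma$, then by convexity of the norm at least one of $(\pm x',\zeta)$ lies in $V$. Thus
$$\mathbb P(s|e^\top\omega|>\gamma)\le2Q\bar\epsilon.$$
For $m=1$ the left side equals one, a contradiction.

For $m\ge2$, the density of $\omega$ relative to the uniform law is $(\det\Lambda)^{-1}\|\Lambda^{-1}\omega\|^{-m}\ge1/\kappa$. The uniform measure of $\{s|e^\top\omega|>\gamma\}$ is therefore at most $2Q\kappa\bar\epsilon$. This measure equals $\mathbb P(\|\zeta'\|<\sqrt{s^2/\gamma^2-1}\,|g|)$ with $\zeta'\sim\mathcal N(0,I_{m-1})$, which gives the second bound.

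### B. Proofs of Lemmas 2 and 3

*Lemma 2.* The inequality $\cos s\ge1-s^2/2$ gives $\varphi_q(\tau)\ge1/2$. By independence and the symmetry of $x$, for every vector $c$,
$$\mathbb E\big[\cos(\tau c^\top x+\tau v^\top w/\sigma)\mid q\big]=\varphi_q(\tau)e^{-\tau^2\|c\|^2/2}.$$
Given $q$, we have $z=c_q^\top x+v^\top w/\sigma$. Apply the formula with $c=c_q$ and $c=c_q\pm tu$. Since $a\perp u$, we have $\|c_q\pm tu\|^2=\|c_q\|^2+t^2\pm2tb_q$. The product-to-sum formula for cosines then gives (4).

*Lemma 3.1.* All terms in (4) are nonnegative, so $D\ge0$. Also,
$$M_0=\int_{-1}^1(1-|\tau|)\,\mathbb E[\cos\tau z]\,e^{-\tau^2t^2/2}d\tau\le\sqrt{2\pi}/t.$$

*Lemma 3.2.* Choose $q$ with $|b_q|=\bar b$, and let $a=A_q^\top v/\sigma-b_qu$. Then $a\perp u$ and $\|c_q\|=\bar b$. If $\bar b\le1$, then $t=1$ and
$$e^{-\tau^2(\bar b^2+1)/2}\big(\cosh(\tau^2\bar b)-1\big)\ge\frac{\tau^4\bar b^2}{2e}.$$
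If $\bar b>1$, then $t=\bar b$ and
$$e^{-\tau^2\bar b^2}\big(\cosh(\tau^2\bar b^2)-1\big)=\tfrac12(1-e^{-\tau^2\bar b^2})^2\ge\tfrac12(1-e^{-\tau^2})^2\ge\frac{\tau^4}{2e},$$
where the last step is the previous display with $\bar b=1$. We have $p_q\varphi_q\ge1/(2Q)$ and $\int_{-1}^1(1-|\tau|)\tau^4d\tau=1/15$. Hence $D\ge\min\{\bar b^2,1\}/(60eQ)$, and $60e<164$.

*Lemma 3.3.* We have $\|c_q\|\ge|b_q|$ and $\cosh s-1\le\min\{1,s^2/2\}e^{|s|}$. So the $q$th term of (4) is at most
$$p_q\min\{1,\ \tau^4t^2\bar b^2/2\}\,e^{-\tau^2(t-|b_q|)^2/2}.$$
For $t=1$, dropping the exponential gives $D\le\bar b^2/30$. For $t\ge2\bar b$,
$$D\le\frac{t^2\bar b^2}2\int_{\mathbb R}\tau^4e^{-\tau^2t^2/8}d\tau=\frac{48\sqrt{2\pi}\,\bar b^2}{t^3}\le\frac{121\bar b^2}{t^3}.$$
For $t>\bar b$, we get $D\le\int_{\mathbb R}e^{-\tau^2(t-\bar b)^2/2}d\tau=\sqrt{2\pi}/(t-\bar b)$.

### C. Proof of Theorem 4

We use two Vapnik–Chervonenkis inequalities [11, Section 3 and Theorem 5.1]. Let a class of sets have VC dimension $V$ and growth function $\Gamma$, and let $\mathbb P_N$ be the empirical measure. With probability at least $1-\beta'$, every set $S$ in the class satisfies
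$$|\mathbb P_N(S)-\mathbb P(S)|\le C\sqrt{(V+\log(2/\beta'))/N}.$$
With probability at least $1-2\beta'$, every $S$ satisfies
$$|\mathbb P_N(S)-\mathbb P(S)|\le2\sqrt{\max\{\mathbb P_N(S),\mathbb P(S)\}\,\frac{\log\Gamma(2N)+\log(4/\beta')}N}.$$

Apply these with $\beta'=\beta/3$ to intersections of two open half-spaces of $\mathbb R^{2n}$. Here $V\le Cn$, and Sauer's lemma gives $\log\Gamma(2N)\le Cn\log(eN/n)\le Cd\log(eN/d)$. For $C_0$ large enough, with probability at least $1-\beta$, all these sets satisfy
$$|\mathbb P_N(S)-\mathbb P(S)|\le\tfrac34\delta_1,\qquad|\mathbb P_N(S)^{1/2}-\mathbb P(S)^{1/2}|\le\tfrac34\delta_2.\tag{6}$$

Between consecutive zeros, $f$ is log-concave, because $(\log|\sin s/s|)''=s^{-2}-\sin^{-2}s<0$. The strict superlevel sets of each lobe are therefore open intervals. The heights of the lobes sum to at most
$$1+2\sum_{k\ge1}(\pi k)^{-2}=4/3.$$
By the layer-cake formula, $f$ is an integral of indicators of open intervals against a positive measure of mass at most $4/3$.

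Now compose with affine functions of $(x,y)$ and average over the sign or over $g$. This gives
$$M_j=\int\mathbb P(S_\omega)\,d\nu(\omega),\qquad\hat M_j=\int\mathbb P_N(S_\omega)\,d\nu(\omega),$$
where each $S_\omega$ belongs to the class and $\nu$ has mass at most $4/3$. The first claim follows by integrating (6). For the second, the triangle inequality in $L^2(\nu)$ gives
$$|\hat M_j^{1/2}-M_j^{1/2}|\le\big\|\mathbb P_N(S_\omega)^{1/2}-\mathbb P(S_\omega)^{1/2}\big\|_{L^2(\nu)}\le\delta_2.$$

### D. Proof of Theorem 6

We reduce both tasks to a test between two families of systems, and then use the standard second-moment and two-point methods. Put $\theta=3\epsilon/\sigma\le1/2$.

*Step 1: Two families.* Define $J$ by $Je_1=0$, $Je_k=e_{k-1}$ for $2\le k<n$, and $Je_n=e_n$. Every invariant subspace of $J$ splits along its two generalized eigenspaces, and a Jordan block has one invariant subspace of each dimension. So $J$ has exactly two invariant subspaces of dimension $r$:
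$$\mathcal U_j=\operatorname{span}\{e_1,\dots,e_{r-1},e^{(j)}\},\qquad e^{(0)}=e_r,\quad e^{(1)}=e_n.$$
Measure the distance between subspaces by the norm of the difference of their projectors. By compactness, there is $K$ such that every $r$-dimensional subspace with leakage at most $\epsilon$ for $KJ$ is within $1/4$ of $\mathcal U_0$ or $\mathcal U_1$.

Family $j\in\{0,1\}$ consists of systems with $Q$ equiprobable modes
$$A_1=KJ+\theta\sigma vu^\top,\qquad A_2=KJ-\theta\sigma vu^\top,\qquad A_q=KJ\quad(q>2).$$
The unit vectors $u\in\mathcal U_j$ and $v\in\mathcal U_j^\perp$ and the noise are chosen as follows.

- If $r\le n/2$, then $u=e^{(j)}$, $v$ is free, and the noise is $\mathcal N(0,\sigma^2I)$.
- If $r>n/2$, then $v=e^{(1-j)}$ and $u$ is free. The noise is $\mathcal N(0,\sigma^2(I-\theta^2vv^\top))$ in modes 1 and 2, and $\mathcal N(0,\sigma^2I)$ otherwise. (An unknown noise variance is exploited similarly in [7].)

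The free vector ranges over the unit sphere of a space of dimension $k\ge n/2$. In family $j$, the subspace $\mathcal U_{1-j}$ is invariant and $\ell(\mathcal U_j)=3\epsilon$.

A certificate for $\mathcal U_0$ therefore distinguishes the families with error at most $\beta$; any other given subspace reduces to $\mathcal U_0$ by a rotation.

A procedure for finding a subspace also distinguishes them. Suppose $\ell(\hat{\mathcal U})\le\epsilon$ for a system in family $j$, and let $\hat\Pi$ be the projector on $\hat{\mathcal U}$. Since $KJ=(A_1+A_2)/2$, the subspace $\hat{\mathcal U}$ is within $1/4$ of $\mathcal U_0$ or $\mathcal U_1$. If it were within $1/4$ of $\mathcal U_j$, its leakage for $(A_1-A_2)/2$ would be
$$3\epsilon\,\|(I-\hat\Pi)v\|\,\|\hat\Pi u\|\ge27\epsilon/16>\epsilon,$$
which is impossible. So $\hat{\mathcal U}$ determines $j$.

*Step 2: Likelihood ratios.* Let $\zeta=(y-KJx)/\sigma$, and let $\mathbb P_*$ be the law under which $(x,\zeta)$ is standard Gaussian. Relative to $\mathbb P_*$, one observation has density $Z=1+\frac2Q(W-1)$, where $W$ is the average of the densities of modes 1 and 2. Take two systems of the same family, and let $\omega$ be the inner product of their free vectors.

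If $r\le n/2$, then $W=e^{-\theta^2g^2/2}\cosh(\theta g\,v^\top\zeta)$ with $g=u^\top x$. Integrating over $\zeta$ and comparing power series gives
$$\mathbb E_*WW'=\mathbb E\cosh(\theta^2\omega g^2)\le1+16\theta^4\omega^2\big(\mathbb E\cosh(g^2/4)-1\big)\le1+2\theta^4\omega^2,$$
because $\mathbb E\cosh(g^2/4)=(\sqrt2+\sqrt{2/3})/2<9/8$.

If $r>n/2$, then in modes 1 and 2 the pair $(u^\top x,v^\top\zeta)$ is Gaussian with unit variances and correlation $\pm\theta$. All remaining coordinates are independent standard Gaussians. With $H_l$ the normalized Hermite polynomials, Mehler's formula gives $W=\sum_{l\text{ even}}\theta^lH_l(u^\top x)H_l(v^\top\zeta)$. Hence
$$\mathbb E_*WW'=\sum_{l\text{ even}}\theta^{2l}\omega^l=(1-\theta^4\omega^2)^{-1}\le1+2\theta^4\omega^2.$$

In both cases, with $s=8N\theta^4/Q^2$,
$$1\le\mathbb E_*ZZ'\le1+s\omega^2/N.\tag{7}$$

*Step 3: Dependence on $n$.* Draw the free vector uniformly, and let $\bar{\mathbb P}_j$ be the resulting law of the $N$ observations in family $j$. For independent free vectors, $\mathbb E\omega^{2l}\le\mathbb E(g^2/k)^l$ for all $l$. If $s\le k/8$, then (7) gives
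$$1+\chi^2(\bar{\mathbb P}_j\,\|\,\mathbb P_*^N)\le\mathbb Ee^{s\omega^2}\le(1-2s/k)^{-1/2}<1.16.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_1$ are within $0.4$ of each other. The test requires a distance of at least $1-2\beta\ge3/4$. Therefore $s>k/8\ge n/16$.

*Step 4: Dependence on $\beta$.* Fix one system in each family. The squared Hellinger distance $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ is at most the $\chi^2$ divergence. By (7) and the triangle inequality, the two one-sample laws satisfy $H^2\le4s/N\le1/2$.

Le Cam's inequality [12, Section 2.4] bounds the sum of the two error probabilities below by $\frac12(1-H^2/2)^{2N}\ge\frac12e^{-8s}$. So
$$s\ge\tfrac18\log\frac1{4\beta}\ge\tfrac1{24}\log\frac1\beta.$$

Steps 3 and 4 together give $d\le40s=25920\,N\epsilon^4/(Q^2\sigma^4)$.

### E. Proof of Proposition 7

Let $\theta=\sqrt2Q\epsilon/\sigma\le1/2$. For $\phi\in\{0,\pi/Q\}$, take the equiprobable modes
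$$A_q=\theta\sigma\big(\cos(2\pi q/Q+\phi)\,e_1+\sin(2\pi q/Q+\phi)\,e_2\big)e_1^\top,\qquad q=1,\dots,Q.$$
The two sets are at Hausdorff distance $2\theta\sigma\sin(\pi/(2Q))\ge2\theta\sigma/Q>2\epsilon$.

Let $Z_\phi$ be the density of one observation relative to the system with zero modes, and let $\mathbb E_*$ denote expectation under the latter. Gaussian integration gives
$$\mathbb E_*Z_\phi Z_{\phi'}=\frac1Q\sum_q\mathbb E\exp\big(\theta^2g^2\cos(2\pi q/Q+\phi-\phi')\big).$$
After the sum over $q$, the Taylor terms of degree $l<Q$ do not depend on $\phi-\phi'$. Since $\mathbb Eg^{2l}/l!\le2^l$,
$$\mathbb E_*(Z_0-Z_{\pi/Q})^2\le4\sum_{l\ge Q}(2\theta^2)^l\le8(2\theta^2)^Q.$$
The total variation between the $N$-sample laws is thus at most $\sqrt2N(2Q\epsilon/\sigma)^Q$. A successful estimator forces it to be at least $1/2$, which proves the claim.

### F. Proof of Proposition 8

*Part 1.* Apply Lemma 2 with $L$ in place of $\sigma$, $a=0$ and $\tau=t=1$. Whenever $\|A_q^\top v\|\le L$ for all $q$, it gives
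$$\mathbb E\Big[\cos(v^\top y/L)\big(\cos(u^\top x)-e^{-1/2}\big)\Big]\ge\frac1{11L^2}\sum_qp_q(v^\top A_qu)^2,\tag{8}$$
since $4e<11$. Summing over the columns of $U$ yields $\ell(\mathcal U)^2\le11QL^2\,\mathbb ET$. By (4), $\mathbb ET=0$ when $\mathcal U$ is invariant.

In each summand of $T$, the first factor is bounded by $m$. The second is a sum of $r$ independent, bounded, centered variables. The summand therefore has sub-Gaussian norm at most $Cm\sqrt r$, and so $|T-\mathbb ET|\le\delta$ with probability at least $1-\beta$.

*Part 2.* For symmetric $M$, we have $\mathbb E[(x^\top Mx)(xx^\top-I)]=2M$. The terms involving $w$ have zero mean, so $\Phi(P)=\sum_qp_qA_q^\top PA_q$.

Each of the $n^4$ coefficients of $\Phi$ is the mean of a variable with variance at most $CL^4$. For a variable of variance $s^2$ and $N\ge C\log(2/\beta')$, the median of means has error at most $Cs\sqrt{\log(2/\beta')/N}$ with probability $1-\beta'$ [13]. By a union bound, with probability at least $1-\beta$,
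$$\|\hat\Phi(P)-\Phi(P)\|\le\delta\quad\text{for all }0\preceq P\preceq I.$$

Let $\Pi$ be the projector on $\mathcal U$. Invariance and the first block hypothesis give $\Phi(I-\Pi)\preceq\gamma^2(I-\Pi)$. So $I-\Pi$ is feasible, and $\operatorname{trace}\hat P\ge m$.

The second block hypothesis and the feasibility of $\hat P$ give
$$(\gamma^2+\Delta)\operatorname{trace}(\hat P\Pi)\le\operatorname{trace}(\Phi(\hat P)\Pi)\le\gamma^2\operatorname{trace}(\hat P\Pi)+2r\delta.$$
Using $\hat P^2\preceq\hat P$, we obtain
$$\|\hat P-(I-\Pi)\|_F^2\le m-\operatorname{trace}\hat P+2\operatorname{trace}(\hat P\Pi)\le4r\delta/\Delta.$$

Let $\hat\Pi$ be the projector on the returned subspace. Then $I-\hat\Pi$ is a rank-$m$ projector nearest to $\hat P$ in Frobenius norm, so $\|\hat\Pi-\Pi\|_F\le4\sqrt{r\delta/\Delta}$. Since $\mathcal U$ is invariant, the leakage of the returned subspace is at most $2L\|\hat\Pi-\Pi\|$, which completes the proof.
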